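\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[scale=0.75]{geometry}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{exam}{Example}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Two states versus three: pure-strategy equilibria in common-value all-pay auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider common-value all-pay auctions with finitely many states, positive values and conditionally independent types, in which each bidder's posterior belief has a density on the simplex. With two bidders, two states of different value, and types that are determined by their beliefs, we find the exact mass of types that must randomize. It can be arbitrarily close to one, and with Gaussian signals it is zero only when the precisions are equal. This gives counterexamples to the purification theorem of He, Sun, Sun and Zeng (2021) and to its application to all-pay auctions. With three or more states the conclusion is reversed: for any number of possibly asymmetric bidders, pure-strategy equilibria exist and attain every equilibrium outcome.
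\end{abstract}

\noindent\textbf{Keywords}: All-pay auction; Common value; Decomposable coarser payoff-relevant information; Pure-strategy equilibrium; Purification

\section{Introduction}

In many contests, rivals spend resources on a prize of unknown common value after observing noisy signals of that value. The basic model is the all-pay auction with conditionally independent types. Its equilibria need not be monotone, because good news about the prize is also news that the competition will be strong. When the monotone methods do not apply, it is natural to obtain a pure-strategy equilibrium by purifying an equilibrium in behavioral strategies.

With finitely many actions and states, atomless and conditionally independent types make this possible; see Dvoretzky, Wald and Wolfowitz (1951) and Milgrom and Weber (1985). He, Sun, Sun and Zeng (2021), hereafter HSSZ, propose an extension to compact action spaces. Their condition, ``decomposable coarser payoff-relevant information'' (DCPI), writes the density-weighted payoffs as sums of $J$ products. Conditional independence given $J$ common states is their leading case, and the common-value all-pay auction is one of their applications. Their results are stated for every finite $J$.

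We ask how far such results can hold in this auction when posterior beliefs have densities. The answer depends on $J$, and the obstruction occurs at $J=2$.

Theorem~\ref{thm:two} concerns two bidders and two states, with types that are determined by their beliefs. Each bidder's signal defines an explicit index $\alpha_i\in[0,1)$. In every equilibrium, types of total mass $|\alpha_1-\alpha_2|$ randomize between two bids, and there is an equilibrium in which no other type randomizes. For example, if the bidders observe the value with Gaussian errors of different variances, there is no pure-strategy equilibrium. These auctions satisfy DCPI, so the purification theorem of HSSZ and their existence result for discontinuous games fail as stated.

Theorem~\ref{thm:three} shows that for $J\ge3$ and any number of bidders, every equilibrium outcome is attained in pure strategies. It needs no symmetry, affiliation, single crossing, smoothness or genericity, and types need not contain anything beyond their beliefs. The auction payoffs are essential: Example~\ref{ex:cont} gives, for every $J\ge2$, a continuous game with belief densities and DCPI that has no pure-strategy equilibrium.

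The reason for the threshold is geometric. The beliefs that choose a given bid satisfy a linear first-order condition. With two states this condition typically identifies the belief, which leaves no room to reassign types among bids. With more states it only identifies a hyperplane. Two difficulties remain. An irregular bidding function could select a single belief from each hyperplane, and the first-order condition is vacuous where bidders pool. We handle both through a regularity estimate, obtained by adding up the incentive constraints of all the bidders.

One related literature studies all-pay auctions with correlated information. Krishna and Morgan (1997), Siegel (2014) and Lu and Parreiras (2017) give conditions for monotone equilibria. The last paper is the closest to Theorem~\ref{thm:two}, as it treats two asymmetric bidders with continuous signals. Non-monotone equilibria are studied by Rentschler and Turocy (2016), Chi (2018), and Chi, Murto and V\"alim\"aki (2019) in symmetric models with discrete signals. The pooling of low types in our construction has a counterpart there. The forced randomization is caused by asymmetry, and it excludes all pure-strategy equilibria, monotone or not.

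A second literature concerns the limits of purification. Radner and Rosenthal (1982), Khan, Rath and Sun (1999) and He and Sun (2019) design games with atomless types and no pure-strategy equilibrium. Loeb and Sun (2006) and Feinberg and Piunovskiy (2006) show that the Dvoretzky--Wald--Wolfowitz theorem can fail with a continuum of actions. Our purification step is a form of the backward Monge martingale transport that Nutz, Wang and Zhang (2022) developed on the real line; see also Ercan (2026). We prove the multidimensional version that we need as a technical lemma.

Section~\ref{sec:model} sets out the auction, and Section~\ref{sec:dcpi} relates it to DCPI. Sections~\ref{sec:two} and~\ref{sec:three} present the two theorems. Section~\ref{sec:app} contains the proofs.

\section{Common-value all-pay auctions}\label{sec:model}

\paragraph{Players and states}
The bidders are $i=1,\dots,n$, with $n\ge2$. The unobserved state is $j\in\{1,\dots,J\}$, with $J\ge2$. State $j$ has probability $\tau^j>0$, and the prize is then worth $v^j>0$ to everyone.

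\paragraph{Types}
Given state $j$, the types are independent, and $t_i$ has distribution $\lambda_i^j$ on a standard Borel space $T_i$. Put $\lambda_i=\sum_j\tau^j\lambda_i^j$. The \emph{belief} $p_i(t_i)$ is the point of the probability simplex $\Delta\subseteq\bR^J$ with coordinates $p_i^j=\tau^j\,d\lambda_i^j/d\lambda_i$.

\paragraph{Actions and payoffs}
Bids lie in $[0,\bar a]$, where $\bar a>\max_jv^j$. Everyone pays her bid. The highest bidder receives the prize, and ties are broken uniformly at random. Write $u_i^j(a)$ for bidder $i$'s payoff in state $j$ at the bid profile $a$.

\paragraph{Strategies}
A behavioral strategy measurably assigns a distribution of bids to each type. It is pure if these distributions are degenerate. Let $B_i$ be the resulting bid. The \emph{outcome} of a strategy profile is the joint distribution of the state and the bids. It is described by
\begin{equation}\label{eq:G}
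G_i^j(b)=\bP(B_i\le b\mid j)=\bE[p_i^j;\,B_i\le b]/\tau^j,
\end{equation}
where $\bE[X;\cE]$ means $\bE[X\one_{\cE}]$.

\paragraph{Equilibria}
In an equilibrium each bidder maximizes her ex ante payoff, or equivalently, her bid is almost surely optimal for her type. Ex ante payoffs depend on strategies only through the functions $G_i^j$. Hence a profile with the same outcome as an equilibrium is an equilibrium.

\section{Diffuse beliefs and decomposable information}\label{sec:dcpi}

\begin{defn}
Beliefs are \emph{diffuse} if the distribution of each $p_i$ has a density with respect to the $(J-1)$-dimensional Lebesgue measure on $\Delta$.
\end{defn}

The densities need not be bounded, continuous or of full support. For instance, beliefs are diffuse if, in state $j$, the type $t_i\in\bR^{J-1}$ is $\mu_i^j$ plus standard Gaussian noise, where $\mu_i^1,\dots,\mu_i^J$ are affinely independent. In this case $p_i$ is one-to-one, so the type has no spare coordinate with which to randomize.

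DCPI requires that each payoff, multiplied by the density of the prior with respect to $\otimes_\ell\lambda_\ell$, be a finite sum $\sum_jw_i^j(a,t)\prod_\ell\rho_\ell^j(t_\ell)$. The $\rho_\ell^j$ are nonnegative and integrable. The $w_i^j(a,\cdot)$ are integrable and $\otimes_\ell\cF_\ell$-measurable, where $\cF_\ell$ is an atomless sub-$\sigma$-algebra on $T_\ell$. Finally, the full $\sigma$-algebra must be \emph{nowhere equivalent} to $\cF_\ell$: the two do not agree, up to null sets, on any set of positive measure.

\begin{claim}\label{cl:dcpi}
An auction with diffuse beliefs satisfies DCPI, is uniformly payoff secure, and has an aggregate payoff that is continuous in the bids. It has a behavioral-strategy equilibrium.
\end{claim}

Thus these auctions meet all the hypotheses of Proposition~2 of HSSZ, which asserts the existence of a pure-strategy equilibrium.

\section{The nonexistence result}\label{sec:two}

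\subsection{The mass of types that must randomize}

Let $n=J=2$, and call the states $H$ and $L$, with $v^H>v^L$. The \emph{rank} $r_i$ of a type is the $\lambda_i$-measure of the types with a smaller value of $p_i^H$. It is uniform on $[0,1]$ when beliefs are diffuse. Define
\[
\alpha_i=\max\bigl\{r\in[0,1]:\ v^H\lambda_i^H(r_i\le r)\le v^L\lambda_i^L(r_i\le r)\bigr\}.
\]
This is the largest mass of pessimistic types of bidder $i$ such that outbidding exactly these types is worth at least as much in state $L$ as in state $H$.

\begin{thm}\label{thm:two}
Let $n=J=2$ and $v^H>v^L$. Suppose that beliefs are diffuse and that each $p_i$ is one-to-one. Label the bidders so that $\alpha_1\le\alpha_2$.
\begin{enumerate}
\item In every equilibrium, almost every type of bidder $1$ with rank in $(\alpha_1,\alpha_2)$ randomizes between exactly two bids.
\item There is an equilibrium in which all other types of both bidders bid deterministically.
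\end{enumerate}
In particular, a pure-strategy equilibrium exists if and only if $\alpha_1=\alpha_2$.
\end{thm}

The proof constructs an equilibrium explicitly. Apart from one pool of types, bidder~2's bid increases with her belief. When $\alpha_1<\alpha_2$, bidder~1's most pessimistic types place intermediate bids. Each slightly more optimistic type has a lower and a higher optimal bid, and must use both to sustain bidder~2's incentives.

\subsection{Gaussian and linear signals}

\begin{coro}\label{co:gauss}
Let $n=J=2$ and $v^H>v^L$. Suppose that $t_i=v+\sigma_i\varepsilon_i$, where $v$ is the value, $\sigma_i>0$, and $\varepsilon_1,\varepsilon_2$ are standard normal variables independent of each other and of $v$. A pure-strategy equilibrium exists if and only if $\sigma_1=\sigma_2$.
\end{coro}

The next example shows that nearly all types of a bidder may have to randomize.

\begin{exam}\label{ex:lin}
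Fix $\epsilon\in(0,\frac12)$. The two states are equally likely, with $v^H=1+\epsilon$ and $v^L=1-\epsilon$. The type $t_i\in[0,1]$ has density $1+\delta_i(2t_i-1)$ in state $H$ and $1-\delta_i(2t_i-1)$ in state $L$, where $\delta_1=\epsilon$ and $\delta_2=\frac12$. Then $r_i=t_i$ and
\[
v^H\lambda_i^H([0,r])-v^L\lambda_i^L([0,r])=2r\bigl(\epsilon-\delta_i(1-r)\bigr).
\]
Hence $\alpha_1=0$ and $\alpha_2=1-2\epsilon$. In every equilibrium, almost all types $t_1<1-2\epsilon$ randomize.
\end{exam}

\begin{rmk}
By Claim~\ref{cl:dcpi}, Example~\ref{ex:lin} contradicts Proposition~2 of HSSZ.\footnote{Numbers refer to the June 2021 version of HSSZ.} It also contradicts the sufficiency part of their Theorem~2, which would turn a behavioral-strategy equilibrium into a pure one. Their all-pay application (Example~2 and Claim~3) uses types in a rectangle, with positive densities that need not be continuous. Composing our densities with a measure-preserving Borel bijection from $[0,1]^2$ to $[0,1]$ gives a counterexample in that class.

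The gap is one of measurability. The interim payoff contains the factors $\rho_i^j(t_i)$, so best responses need not be $\cF_i$-measurable. The proof of their Theorem~1 treats this payoff as $\cF_i$-measurable, and the proof of their Lemma~4 does the same for the support of a behavioral strategy.
\end{rmk}

\section{Purification}\label{sec:three}

\subsection{Three or more states}

\begin{thm}\label{thm:three}
Let $n\ge2$ and $J\ge3$, and suppose that beliefs are diffuse. Every equilibrium has the same outcome as a pure-strategy equilibrium in which each bid is a function of the bidder's belief. In particular, a pure-strategy equilibrium exists.
\end{thm}

The main step is the following property of equilibria. An observer who sees only $B_i$ holds the belief $\bE[p_i\mid B_i]$ about the state. This almost never coincides with the bidder's own belief.

\begin{prop}\label{pr:reveal}
If $J\ge3$ and beliefs are diffuse, then $\bP\bigl(p_i=\bE[p_i\mid B_i]\bigr)=0$ for every bidder $i$ in every equilibrium.
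\end{prop}

\begin{rmk}
Theorem~\ref{thm:two} shows that the bound $J\ge3$ is sharp. Diffuseness cannot be weakened to atomlessness of beliefs for any $J$: split state $H$ in Example~\ref{ex:lin} into $J-1$ identical copies. We do not characterize existence with two states and more than two bidders.
\end{rmk}

\subsection{Continuous Bayesian games}

No number of states gives such a theorem for all continuous payoffs. The following game adapts the idea of Khan, Rath and Sun (1999), using a quadratic scoring rule to make the players report their beliefs.

\begin{exam}\label{ex:cont}
Let $n=2$ and $J\ge2$. Types equal beliefs, which are diffuse and lie in a compact subset $C$ of the relative interior of $\Delta$. Player $i$ chooses $(y_i,e_i)\in C\times\{-1,1\}$. Her payoff in state $j$ is
\[
2y_i^j-|y_i|^2+(-1)^ie_1e_2\,\frac{\exp(y_1\cdot y_2)}{q(y_1,y_2)},
\qquad\text{where } q(y_1,y_2)=\sum_k\frac{y_1^ky_2^k}{\tau^k}.
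\]
\end{exam}

\begin{claim}\label{cl:cont}
This game has continuous payoffs and satisfies DCPI, but has no pure-strategy equilibrium.
\end{claim}

Thus Theorem~1 of HSSZ also fails for every $J\ge2$.

\section{Appendix}\label{sec:app}

\subsection{Technical preparations}

In this subsection $n,J\ge2$, beliefs are diffuse, and an equilibrium is fixed. Beliefs are almost surely interior, so $\lambda_i^1,\dots,\lambda_i^J$ have the same null sets. Let $\bar b$ be the largest point in the supports of the bids. Then $0<\bar b\le\max_jv^j<\bar a$. The first lemma uses the usual arguments for all-pay auctions.

\begin{lem}\label{le:support}
No bid distribution has an atom at a positive bid. Every $b\in(0,\bar b)$ is, for at least two bidders, an optimal positive bid at some belief in $\Delta$. Moreover, $G_k^j(b)>0$ for all $k,j$ and $b>0$.
\end{lem}

\begin{proof}
An optimal positive bid wins with positive probability. Suppose that $B_i$ has an atom at $b>0$. Then all $G_k^j(b)$ are positive. For small $\epsilon$, any $k\ne i$ who moves from a bid in $[b-\epsilon,b]$ to $b+\epsilon$ raises her winning probability in every state by an amount bounded away from zero. So no such $k$ bids in $[b-\epsilon,b]$, and $i$ gains by lowering her bid, a contradiction.

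Interim payoffs are therefore continuous on $\Delta\times(0,\bar a]$. Since $\Delta$ is compact, each positive point in the support of $B_k$ is an optimal positive bid for $k$ at some belief. If $b\in(0,\bar b)$ were in no support, the first support point above it would be strictly worse than $b$ at every belief. If $b$ were in exactly one support, that bidder would gain by lowering it. Thus $b$ is in two supports. It wins with positive probability for both bidders, which gives the last assertion.
\end{proof}

It follows that $F(b)=\sum_k\bP(B_k\le b)$ maps $(0,\bar b)$ homeomorphically onto $\cS=(F(0),n)$. Let $\beta$ be its inverse, and put $S_k=F(B_k)$. On $\cS$ the variables $S_k$ have densities $f_k$ with $\sum_kf_k=1$. Define vectors in $\bR^J$ by
\begin{align*}
m_k(s)&=f_k(s)\,\bE[p_k\mid S_k=s], & g_k^j(s)&=G_k^j(\beta(s)),\\
W_k^j(s)&=v^j\prod_{\ell\ne k}g_\ell^j(s), & z_k^j(s)&=W_k^j(s)-\beta(s).
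\end{align*}
By \eqref{eq:G}, $g_k^j$ is Lipschitz, with derivative $\dot g_k^j=m_k^j/\tau^j$. The payoff of bidder $k$ from the bid $\beta(s)$ at belief $p$ is $p\cdot z_k(s)$.

\begin{lem}\label{le:reg}
The function $\beta$ is locally Lipschitz, and the following statements hold.
\begin{enumerate}
\item Almost surely on $\{S_k\in\cS\}$, $p_k\cdot\dot z_k(S_k)=0$.
\item For almost every $s\in\cS$ and every $k$, as $h\downarrow0$,
\[
\bE\bigl[\,|p_k\cdot(z_k(s+h)-z_k(s))|\,;\ s<S_k\le s+h\bigr]=O(h^3).
\]
\item For almost every $s\in\cS$, at least two of the numbers $f_k(s)$ are positive.
\end{enumerate}
\end{lem}

\begin{proof}
Take $s<s'=s+h$ in $\cS$. On $\{s<S_k\le s'\}$, both $p_k\cdot(z_k(S_k)-z_k(s))$ and $p_k\cdot(z_k(S_k)-z_k(s'))$ are nonnegative. Hence
\[
R(s,h)=\sum_k\bE\bigl[p_k\cdot(2z_k(S_k)-z_k(s)-z_k(s'));\ s<S_k\le s'\bigr]
\]
is nonnegative and bounds the expectation in part~2.

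Consider the polynomial $\Phi(g)=\sum_j\tau^jv^j\prod_kg_k^j$. For every $r$ and almost every $u$,
\[
\sum_km_k(u)\cdot z_k(r)=\nabla\Phi(g(r))\cdot\dot g(u)-\beta(r).
\]
Integrating over $u\in(s,s']$ with $r=u$, $r=s$ and $r=s'$ gives
\begin{align*}
R(s,h)={}&2\bigl[\Phi(g(s'))-\Phi(g(s))\bigr]-\bigl[\nabla\Phi(g(s))+\nabla\Phi(g(s'))\bigr]\cdot\bigl[g(s')-g(s)\bigr]\\
&+h\bigl[\beta(s)+\beta(s')\bigr]-2\int_s^{s'}\beta(u)\,du.
\end{align*}
By Taylor's formula, the first line is at most $Ch^3$ in absolute value, with $C$ independent of $s$ and $h$. Since $R\ge0$, the continuous function $\tilde\beta(s)=\beta(s)+3Cs^2$ satisfies $2\int_s^{s'}\tilde\beta\le h[\tilde\beta(s)+\tilde\beta(s')]$ on every interval. It is therefore convex. Indeed, if it exceeded a chord, the inequality would fail on a maximal interval on which it does so.

Thus $\beta$ is locally Lipschitz and has a second-order Taylor expansion at almost every $s$. At such a point the second line is $O(h^3)$, which proves part~2. Part~1 is the first-order condition. It applies because $z_k$ is differentiable almost everywhere and $S_k$ has a density on $\cS$.

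For part~3, consider the set where $f_i=1$. Almost everywhere on it, each coordinate of $\dot z_i$ equals $-\dot\beta$, so part~1 gives $\dot\beta=0$. All coordinates of $m_i$ are positive there, and hence so are all coordinates of $\dot z_k$ for $k\ne i$. At such a point, $\beta(s)$ is not optimal for any $k\neq i$ at any belief. By Lemma~\ref{le:support}, the set is null.
\end{proof}

We shall use the conditional Lyapunov theorem of Dynkin and Evstigneev (1976) in the following form. Let $Y$ be a bounded random vector and $Z$ a Borel function of $Y$, and suppose that the conditional law of $Y$ given $Z$ is almost surely atomless. Then every $D\in\sigma(Y)$ has a subset $D'\in\sigma(Y)$ with
\[
\bE[(1,Y)\one_{D'}\mid Z]=\tfrac12\bE[(1,Y)\one_D\mid Z].
\]
Repeated halving produces the binary digits of a Borel function $U$ of $Y$ such that
\begin{equation}\label{eq:U}
U\text{ is uniform on }[0,1],\quad U\text{ is independent of }Z,\quad \bE[Y\mid Z,U]=\bE[Y\mid Z].
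\end{equation}

\subsection{Proofs of Theorem~\ref{thm:two} and Corollary~\ref{co:gauss}}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $K(p,p')=\sum_j(v^j/\tau^j)\,p^j(p')^j$. If ties have probability zero, \eqref{eq:G} shows that bidder $i$'s payoff from the bid $b$ at belief $p$ is $\bE[K(p,p_{-i});B_{-i}\le b]-b$. Define
\[
c=\Bigl(\frac{\tau^H}{v^H}+\frac{\tau^L}{v^L}\Bigr)^{-1},\qquad
x_i=\Bigl(\frac{v^H}{\tau^H}+\frac{v^L}{\tau^L}\Bigr)^{1/2}\Bigl(p_i^H-\frac{c\tau^H}{v^H}\Bigr).
\]
Expanding gives $K(p_1,p_2)=c+x_1x_2$. Also, $\bE[x_i;t_i\in D]$ is a fixed positive multiple of $v^H\lambda_i^H(D)-v^L\lambda_i^L(D)$.

Write $x_i=Q_i(r_i)$, where the quantile function $Q_i$ is bounded and strictly increasing. The function $\Lambda_i(r)=\int_0^rQ_i$ is strictly convex, with $\Lambda_i(0)=0<\Lambda_i(1)$. Its largest zero is $\alpha_i$, and $Q_i>0$ on $(\alpha_i,1]$.

\medskip\noindent\textbf{Step 1. Construction of an equilibrium.}
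Let $\psi(y)$ be the length of $\{s\in[0,1]:\Lambda_2(s)\le y\}$. It is continuous and strictly increasing on the range of $\Lambda_2$, and $\varrho=\psi\circ\Lambda_2$ preserves Lebesgue measure on $[0,1]$. Since $\psi(0)=\alpha_2\ge\alpha_1$, there is $y_0\le0$ in this range with $\psi(y_0)=\alpha_1$. The interval $P_0=\{\varrho\le\alpha_1\}$ has length $\alpha_1$, and $\Lambda_2=y_0$ at both of its ends. Consequently
\[
\int_{P_0}Q_2=0=\int_0^{\alpha_1}Q_1.
\]

Assign to each bidder a score $\xi_i\in[0,1]$ as follows.
\begin{itemize}
\item If $r_2\notin P_0$, then $\xi_2=r_2$.
\item If $r_1>\alpha_1$, then $\xi_1$ is drawn from Lebesgue measure conditioned on $\varrho=r_1$.
\item The remaining types, which we call pooled, draw their scores uniformly from $P_0$.
\end{itemize}
Both scores are uniform on $[0,1]$. The conditional means $\bar x_i(s)=\bE[x_i\mid\xi_i=s]$ are
\[
\bar x_1(s)=Q_1(\varrho(s))\one_{\{s\notin P_0\}},\qquad \bar x_2(s)=Q_2(s)\one_{\{s\notin P_0\}}.
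\]
Let bidder $i$ bid $b^*(\xi_i)$, where $b^*(s)=\int_0^s(c+\bar x_1\bar x_2)$. The integrand is almost everywhere the value of $K$ at two interior beliefs, so $b^*$ is strictly increasing. The payoff of bidder $i$ with rank $r$ from the bid $b^*(s)$ is
\begin{equation}\label{eq:pay}
\int_0^s\bigl(Q_i(r)-\bar x_i(u)\bigr)\,\bar x_{-i}(u)\,du.
\end{equation}

For $i=2$, the integrand vanishes on $P_0$ and has the sign of $r-u$ elsewhere. The set of maximizers is $\{r\}$ if $r\notin P_0$, and is $P_0$ otherwise.

For $i=1$, put $y(s)=\int_0^s\bar x_2=\max\{\Lambda_2(s),y_0\}$. A change of variables turns \eqref{eq:pay} into
\[
\int_0^{y(s)}\bigl(Q_1(r)-Q_1(\psi(y))\bigr)\,dy,
\]
which is strictly concave in $y(s)$. The set of maximizers is $\{\varrho=r\}$ if $r>\alpha_1$, and is $P_0$ otherwise.

Bids above $b^*(1)$ are worse than $b^*(1)$, so all the prescribed bids are optimal. They yield nonnegative payoffs, whence $b^*(1)\le v^H<\bar a$. We have constructed an equilibrium.

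\medskip\noindent\textbf{Step 2. The types that randomize.}
If $r>\alpha_2$, then $\{\varrho=r\}=\{r\}$. If $\alpha_1<r<\alpha_2$, this set consists of two points $s_-<s_+$, with $Q_2(s_-)<0<Q_2(s_+)$. Changing variables on the two monotone branches of $\Lambda_2$ shows that, for almost every such $r$, their conditional probabilities are proportional to $1/|Q_2(s_-)|$ and $1/Q_2(s_+)$. Both are positive.

If $\alpha_1>0$, apply \eqref{eq:U} to $Y=p_i$ conditioned on the pool, with $Z$ constant. Using $U$ to select the pooled score removes that randomization and preserves \eqref{eq:G}. This proves part~2.

\medskip\noindent\textbf{Step 3. Other equilibria.}
In any equilibrium, Lemma~\ref{le:reg}(1) gives $m_k\cdot\dot z_k=0$ almost everywhere. That is,
\[
\dot\beta f_1=K(m_1,m_2)=\dot\beta f_2.
\]
The middle term is positive by Lemma~\ref{le:reg}(3). Thus $f_1=f_2$, and the two bids have the same unconditional distribution.\footnote{For monotone equilibria, this property of common values appears in Siegel (2014).}

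Add to each bidder's payoff the bid of her opponent. This leaves best responses unchanged and makes the ex ante game constant-sum. The auction is thus strategically zero-sum in the sense of Moulin and Vial (1978), and its equilibria are interchangeable.

Take any equilibrium strategy of bidder~1. It forms an equilibrium with bidder~2's strategy from Step~1. The bid distributions are equal, so $B_1=b^*(\xi)$ with $\xi$ uniform. By the description of the maximizers, almost surely $\{r_1>\alpha_1\}=\{\xi\notin P_0\}$, and $r_1=\varrho(\xi)$ on this event. Hence, on this event, the conditional law of $\xi$ given $r_1$ is the one in Step~1. Since $p_1$ is one-to-one, $t_1$ is almost surely a Borel function of $r_1$. This conditional law is therefore the lottery used by the type itself. Part~1 follows from Step~2.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:gauss}]
The function $p_i^H$ is smooth with a positive derivative, so Theorem~\ref{thm:two} applies. Let $\mathcal N$ be the standard normal distribution function. For a lower tail of probability $a$ in state $L$, the ratio of its probabilities in states $H$ and $L$ is
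\[
\frac1a\,\mathcal N\Bigl(\mathcal N^{-1}(a)-\frac{v^H-v^L}{\sigma_i}\Bigr).
\]
This is the average likelihood ratio on the tail, so it increases strictly from $0$ to $1$ with $a$. It also increases strictly with $\sigma_i$. The point $a_i$ at which it equals $v^L/v^H$ is therefore strictly decreasing in $\sigma_i$. So is $\alpha_i=(\tau^L+\tau^Hv^L/v^H)\,a_i$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:reveal}}

For an event $\cE$, let $\Sigma_k^{\cE}(s)$ be the density on $\cS$ of the matrix-valued measure $D\mapsto\bE[p_kp_k^\top;\,\cE,\ S_k\in D]$. We omit the superscript for the sure event.

\begin{lem}\label{le:vol}
Fix $k$ and $\cE$. For almost every $s$ with $\Sigma_k^{\cE}(s)\ne0$, the following holds. If vectors $a_h\in\bR^J$ converge to $a\ne0$ along a sequence $h\downarrow0$, and along this sequence
\begin{equation}\label{eq:tight}
\lim_{R\to\infty}\limsup_{h}\ \frac1h\,\bP\bigl(\cE,\ s<S_k\le s+h,\ |p_k\cdot a_h|>Rh\bigr)=0,
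\end{equation}
then $\ker\Sigma_k^{\cE}(s)\subseteq\bR a$.
\end{lem}

\begin{proof}
Let $\varphi$ be the density of $p_k$. Almost every $s$ under consideration is a Lebesgue point of $\Sigma_k^{\cE}$. By differentiating the distributions of $S_k$ restricted to $\cE\cap\{\varphi(p_k)\le L\}$, $L=1,2,\dots$, we may also assume that there are $L,\gamma>0$ with
\[
\bP\bigl(\cE,\ s<S_k\le s+h,\ \varphi(p_k)\le L\bigr)\ge3\gamma h\quad\text{for small }h.
\]
Suppose that $a'\notin\bR a$ is in the kernel. Then $\bE[(p_k\cdot a')^2;\,\cE,\ s<S_k\le s+h]=o(h)$. Fix $R$ for which the upper limit in \eqref{eq:tight} is less than $\gamma$. For each $\epsilon>0$ and all small $h$ in the sequence,
\[
\gamma h\le L\operatorname{vol}\{p\in\Delta:\ |p\cdot a_h|\le Rh,\ |p\cdot a'|\le\epsilon\}.
\]
The cone joining this set to the origin lies in the unit cube and in two slabs whose normals stay uniformly independent. The right side is thus at most $CLRh\epsilon$, with $C$ independent of $h$ and $\epsilon$. This is impossible for small $\epsilon$.
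\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:reveal}]
Let $\cE=\{p_i=\bE[p_i\mid B_i]\}$. Since $p_i$ is atomless, $\bP(\cE,B_i=0)=0$. On the rest of $\cE$ we have $p_i=m_i(S_i)/f_i(S_i)$ almost surely. Hence $\Sigma_i^{\cE}$ has rank at most one, and its kernel has dimension at least $J-1\ge2$. By Lemma~\ref{le:vol}, it suffices to establish \eqref{eq:tight} for bidder $i$, with some $a_h\to a\neq0$, at almost every $s$ with $f_i(s)>0$. It will follow that $\Sigma_i^{\cE}=0$ almost everywhere.

Fix such an $s$ at which Lemma~\ref{le:reg} applies, and at which Lemma~\ref{le:vol} applies to the sure event for every $k$. We may assume that $f_k$, $\Sigma_k$ and the indicators of $\{f_k>0\}$ and $\{\dot z_k=0\}$ are approximately continuous at $s$. Put
\[
d_k=\begin{cases}(z_k(s+h)-z_k(s))/h,&\text{if }\dot z_k(s)\ne0,\\ 0,&\text{if }\dot z_k(s)=0.\end{cases}
\]
Then $d_k\to\dot z_k(s)$, and Lemma~\ref{le:reg}(2) gives
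\begin{equation}\label{eq:slab}
\bE\bigl[\,|p_k\cdot d_k|\,;\ s<S_k\le s+h\bigr]=O(h^2).
\end{equation}

\medskip\noindent\textbf{Case 1: $\dot z_i(s)\ne0$.} Take $a_h=d_i$ and apply Markov's inequality to \eqref{eq:slab}.

\medskip\noindent\textbf{Case 2: $\dot z_i(s)=0$.} Here we use the incentives of the rivals in $A=\{k\ne i:f_k(s)>0\}$. This set is nonempty by Lemma~\ref{le:reg}(3).

Let $u$ be uniform on $(s,s+h]$. Write $X\approx X'$ if $(X-X')/h$ is bounded in probability as $h\downarrow0$. With probability tending to one, $f_k(u)=0$ whenever $f_k(s)=0$, and $\dot z_k(u)=0$ whenever $\dot z_k(s)=0$. We first show that, for $k\in A$ and suitable scalars $\theta_k(u)$,
\begin{equation}\label{eq:dir}
m_k(u)\cdot d_k\approx0,\qquad \dot z_k(u)\approx\theta_k(u)\,d_k.
\end{equation}
The first relation follows from \eqref{eq:slab}. The second is immediate if $\dot z_k(s)=0$. Otherwise, \eqref{eq:slab} and Lemma~\ref{le:vol} show that $\Sigma_k(s)$ is injective on $\dot z_k(s)^\perp$. For small $h$, write
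\[
\dot z_k(u)=\theta_k(u)\,d_k+e_k(u),
\]
with $e_k(u)\perp\dot z_k(s)$ and $\theta_k$ bounded. We have $\Sigma_k(u)\dot z_k(u)=0$ by Lemma~\ref{le:reg}(1), and $\Sigma_k(u)d_k\approx0$ by \eqref{eq:slab}. Thus $\Sigma_k(u)e_k(u)\approx0$. Since $\Sigma_k(u)\to\Sigma_k(s)$ in probability, $e_k(u)\approx0$. This proves \eqref{eq:dir}.

In the rest of the proof, products and quotients of vectors are coordinatewise. Put
\[
y_k=\frac{m_k(u)}{\tau g_k(s)},\qquad c_k=\frac1{W_k(s)}.
\]
The functions $g_\ell$ are Lipschitz and positive, so the product rule gives
\begin{equation}\label{eq:prod}
c_k\dot z_k(u)\approx\sum_{\ell\ne k}y_\ell-\dot\beta(u)\,c_k.
\end{equation}
For $k=i$ this says that $\sum_{\ell\in A}y_\ell\approx\dot\beta(u)c_i$.

Give $\bR^J$ the inner product $\langle\cdot,\cdot\rangle$ with weights $\tau^jv^j\prod_\ell g_\ell^j(s)$. Because the value is common, these weights equal $\tau^jg_k^j(s)W_k^j(s)$ for every $k$. Hence $\langle y_k,c_kd_k\rangle=m_k(u)\cdot d_k$. For $k\in A$, let $\Pi_k$ be the orthogonal projection, in this inner product, onto the orthogonal complement of $c_kd_k$. By \eqref{eq:dir},
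\[
\Pi_ky_k\approx y_k,\qquad \Pi_k\bigl(c_k\dot z_k(u)\bigr)\approx0.
\]
Subtract \eqref{eq:prod} for $i$ from \eqref{eq:prod} for $k$, and apply $\Pi_k$. We obtain
\[
\Pi_ky_i\approx y_k+\dot\beta(u)\,\Pi_k(c_k-c_i).
\]
Summing over $k\in A$ yields
\[
My_i\approx\dot\beta(u)\,w,\qquad\text{where } M=\sum_{k\in A}\Pi_k,\quad w=c_i+\sum_{k\in A}\Pi_k(c_k-c_i).
\]
Both $M$ and $w$ depend on $h$ but not on $u$.

Fix $k_0\in A$. The range of $\Pi_{k_0}$ has dimension at least $J-1\ge2$, so it contains a unit vector $e$ orthogonal to $w$. As $M$ is a sum of orthogonal projections,
\[
\langle Me,y_i\rangle\approx0,\qquad 1\le\langle Me,e\rangle\le\|Me\|\le n.
\]
Put $a_h=W_i(s)\,Me$. Then $m_i(u)\cdot a_h=\langle Me,y_i\rangle\approx0$, and $a_h$ has a nonzero limit along some sequence. The probability in \eqref{eq:tight} is at most $h$ times the probability that $|m_i(u)\cdot a_h|>Rhf_i(u)$. Since $f_i(u)\to f_i(s)>0$ in probability, \eqref{eq:tight} follows.
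\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

\begin{lem}\label{le:pur}
Let $Y$ be a random vector with a density on $\Omega=[0,1]^d$, and let $B$ be a real random variable. Put $X=\bE[Y\mid B]$. If $\bP(X=Y)=0$, there is a Borel function $f$ such that, for all Borel sets $D$,
\[
\bE[(1,Y);\,f(Y)\in D]=\bE[(1,Y);\,B\in D].
\]
\end{lem}

Step~1 of the proof borrows limits of convex partitions from the localization method of Lov\'asz and Simonovits (1993), and is related to the study of faces of convex functions by Caravenna and Daneri (2010). Step~2 adapts the irreducible convex components of De March and Touzi (2019) and Ob\l\'oj and Siorpaes (2017).

We use two results of Borell (1974). Log-concave probability measures are closed under weak limits, and each of them has a density on the affine hull of its support. For a compactly supported probability measure, call the relative interior of the convex hull of its support its \emph{core}. The core contains the mean, and it is contained in every convex set of full measure.

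\begin{proof}
Let $\cC$ be the cone of continuously differentiable convex functions on $\bR^d$. Write $X_1\preceq X_2$ if $\bE\phi(X_1)\le\bE\phi(X_2)$ for all $\phi\in\cC$. For bounded vectors this is the convex order.

\medskip\noindent\textbf{Step 1.} \emph{There is a random element $\Xi$, on an extended probability space, such that $X\preceq\bE[Y\mid\Xi]$ and the conditional law $\eta_\Xi$ of $Y$ given $\Xi$ is atomless and carried by its core.}

Partition $\{(x,y)\in\Omega^2:x\ne y\}$ into countably many Borel rectangles $A_k\times E_k$ with $\delta_k=\operatorname{dist}(A_k,E_k)>0$. Dyadic cubes provide such a partition. Let $\varphi_k$ be the density of the law of $Y$ restricted to $\{(X,Y)\in A_k\times E_k\}$, taken to be zero off $E_k$. Then $\sum_k\varphi_k$ is the density of $Y$.

The uniform law on a convex body of diameter $\delta$ has total variance at least $16^{-d}\delta^2/4$. To see this, shrink the body by the factor $\frac14$ towards each end of a diameter. The two copies have probability $4^{-d}$ each and are at least $\delta/2$ apart.

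Let $\mathcal L_k$ be the compact set of log-concave laws on $\Omega$ with total variance at least $16^{-d}\delta_k^2/4$. Let $\cD_k$ be the convex, weakly compact set of finite measures $\nu_k$ on $\mathcal L_k$ with
\[
\mathrm{Leb}|_{E_k}\le\int\eta\,\nu_k(d\eta)\le\mathrm{Leb}|_\Omega.
\]
For $\phi\in\cC$, put $\hat\phi(m,z)=m\phi(z/m)$, with $\hat\phi(0,0)=0$, and define
\[
\Psi_k(\nu_k,\phi)=\int\hat\phi\Bigl(\int\varphi_k\,d\eta,\ \int y\,\varphi_k(y)\,\eta(dy)\Bigr)\nu_k(d\eta).
\]
The function $\hat\phi$ is Lipschitz on $\{(m,z):m\ge0,\ z\in m\Omega\}$. Approximating $\varphi_k$ in $L^1$ by nonnegative continuous functions therefore approximates $\Psi_k(\cdot,\phi)$ uniformly by continuous functions. Also $|\Psi_k|\le\|\varphi_k\|_1\max_\Omega|\phi|$. So $\Psi=\sum_k\Psi_k$ is continuous and affine on $\prod_k\cD_k$, and it is linear in $\phi$.

Fix $\phi$ and $\epsilon>0$, and let $\ell_x$ be the affine function tangent to $\phi$ at $x$. For each $k$, choose finitely many distinct tangents at points of $A_k$ whose maximum $\tilde\phi_k$ satisfies $\tilde\phi_k\ge\ell_x-\epsilon$ on $\Omega$ for all $x\in A_k$. The cells of $\Omega$ on which the individual tangents attain this maximum are convex and have null overlaps. Each cell contains its point of tangency. A cell that meets $E_k$ in positive measure thus has diameter at least $\delta_k$.

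The uniform laws on these cells, weighted by their volumes, define an element $\nu_k\in\cD_k$. Since $\phi\ge\tilde\phi_k$ and $\tilde\phi_k$ is affine on each cell,
\[
\Psi(\nu,\phi)\ge\sum_k\int\tilde\phi_k\varphi_k\ge\bE[\ell_X(Y)]-\epsilon=\bE\phi(X)-\epsilon.
\]
By the minimax theorem of Fan (1953), a single $\nu$ satisfies $\Psi(\nu,\phi)\ge\bE\phi(X)$ for all $\phi\in\cC$.

Give $\Xi=(k,\eta)$ and $Y$ the joint law $\nu_k(d\eta)\varphi_k(y)\eta(dy)$. The marginal of $Y$ is correct, and $\Psi(\nu,\phi)=\bE\phi(\bE[Y\mid\Xi])$. The law $\eta_\Xi$ has a density on an affine subspace of positive dimension, so it is atomless and carried by its core.

\medskip\noindent\textbf{Step 2.} \emph{Put $\bar Y=\bE[Y\mid\Xi]$. There is a Borel function $Z$ of $Y$ such that $\bar Y\preceq\bE[Y\mid Z]$ and the conditional law of $Y$ given $Z$ is atomless.}

Resampling $Y$ given $\Xi$ and $\Xi$ given $Y$ in turn gives a stationary Markov chain. Its ergodic decomposition provides a variable $V$ that is almost surely both a function of $Y$ and a function of $\Xi$. Under almost every conditional law given $V$, a function of $Y$ that almost surely equals a function of $\Xi$ is constant. Conditioning on $V$ leaves $\eta_\Xi$ unchanged, so $Y$ remains atomless.

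Until the last paragraph of this step, work under one such conditional law. Let $O$ be the core of the law of $Y$, and put $\Gamma(\phi)=\bE\phi(Y)-\bE\phi(\bar Y)\ge0$. Consider a sequence $\phi_m\in\cC$ with $\sum_m\Gamma(\phi_m)<\infty$, and set
\[
D_m(y,z)=\phi_m(z)-\phi_m(y)-\nabla\phi_m(y)\cdot(z-y)\ge0.
\]
We claim that
\begin{equation}\label{eq:flat}
Y\in O\text{ almost surely},\qquad D_m(y,z)\to0\text{ for all }y,z\in O.
\end{equation}

The set $N(y)=\{z:D_m(y,z)\to0\}$ is convex. Let $C(y)$ be its largest relatively open convex subset containing $y$ (Rockafellar, 1970, Theorem~18.2). Suppose that $y'\in C(y)$. The convex functions $D_m(y,\cdot)$ tend to zero on $C(y)$, and hence so do their derivatives at $y'$ along $C(y)$. This gives $C(y)\subseteq N(y')$, and thus $C(y)\subseteq C(y')$. In particular $y\in C(y')$, and by symmetry $C(y')=C(y)$.

Since $\bE D_m(\bar Y,Y)=\Gamma(\phi_m)$ is summable, $N(\bar Y)$ almost surely has full $\eta_\Xi$-measure. It therefore contains the core of $\eta_\Xi$, which contains both $\bar Y$ and $Y$. Hence $C(Y)=C(\bar Y)$ almost surely.

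The relation $z\in C(y)$ is Borel. Indeed, it says that $y-\epsilon(z-y)$ and $z+\epsilon(z-y)$ belong to $N(y)$ for some rational $\epsilon>0$. For each rational open ball, the event that $C(Y)$ meets the ball is thus analytic, and it has probability zero or one by ergodicity. So the closure of $C(Y)$ is almost surely constant, and so is its relative interior $C(Y)$. Call this set $C_0$. It has full measure and hence contains $O$. Moreover $D_m\to0$ on $C_0\times C_0$, which proves the second part of \eqref{eq:flat}. For the first part, take $\phi_m=\operatorname{dist}(\cdot,O)^2$, for which $\Gamma(\phi_m)=0$. Then $O\subseteq C_0\subseteq\overline O$, so $C_0=O$.

For a half-open dyadic cube $Q$ of side at most one and positive probability, put
\[
\Gamma_Q(\phi)=\bE[\phi(Y)\mid Y\in Q]-\phi\bigl(\bE[Y\mid Y\in Q]\bigr).
\]
Call $Q$ \emph{good} if $\Gamma_Q\le\Gamma$ on $\cC$. For almost every $y\in O$, all the cubes $Q_m\ni y$ of side $2^{-m}$ have positive probability. Suppose that none of them is good. After rescaling, there are $\phi_m\in\cC$ with
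\[
\Gamma(\phi_m)<\Gamma_{Q_m}(\phi_m)=2^{-m}.
\]
By \eqref{eq:flat}, the convex functions $D_m(y,\cdot)$ tend to zero on $O$. Their Lipschitz constants on a relative neighborhood of $y$ therefore tend to zero. Subtracting an affine function does not change $\Gamma_{Q_m}$, so $\Gamma_{Q_m}(\phi_m)=o(2^{-m})$, a contradiction. Thus the maximal good cubes partition a set of full measure.

Return to the unconditional law. Goodness is a Borel condition on $V$, because it can be tested on a countable subset of $\cC$ that is uniformly dense on $\Omega$. Let $Z$ consist of $V$ and the maximal good cube containing $Y$. The conditional law of $Y$ given $Z$ is atomless. Averaging the inequalities $\Gamma_Q\le\Gamma$ gives
\[
\bE\phi(Y)-\bE\phi(\bE[Y\mid Z])\le\bE\phi(Y)-\bE\phi(\bar Y),
\]
as required.

\medskip\noindent\textbf{Step 3.} Put $X'=\bE[Y\mid Z]$, so that $X\preceq X'$. By Strassen (1965), their laws can be coupled so that $\bE[X'\mid X]=X$. In this coupling, draw $B$ from its conditional law given $X$, conditionally independently of $X'$. Since $X$ is a function of $B$, we have $\bE[X'\mid B]=X$.

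Take $U$ as in \eqref{eq:U}. Choose a Borel map $\chi$ such that $(X',\chi(X',U))$ has the law of $(X',B)$ in the coupling. Then $f(Y)=\chi(X',U)$ is a function of $Y$, and \eqref{eq:U} gives
\[
\bE[(1,Y);f(Y)\in D]=\bE[(1,X');f(Y)\in D]=\bE[(1,X);B\in D]=\bE[(1,Y);B\in D].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Fix an equilibrium. For each $i$, let $Y$ consist of the first $J-1$ coordinates of $p_i$, and let $B=B_i$. By Proposition~\ref{pr:reveal}, Lemma~\ref{le:pur} applies. By \eqref{eq:G}, the resulting pure strategy has the bid distribution $G_i^j$ in every state $j$. The pure profile has the same outcome as the equilibrium, and is therefore an equilibrium. Existence follows from Claim~\ref{cl:dcpi}.
\end{proof}

\subsection{Proofs of Claims~\ref{cl:dcpi} and~\ref{cl:cont}}

\begin{proof}[Proof of Claim~\ref{cl:dcpi}]
Put $\rho_\ell^j=p_\ell^j/\tau^j$. The prior has density $\sum_j\tau^j\prod_\ell\rho_\ell^j$ with respect to $\otimes_\ell\lambda_\ell$, and the density-weighted payoff is $\sum_j\tau^ju_i^j(a)\prod_\ell\rho_\ell^j(t_\ell)$. The factors $\tau^ju_i^j(a)$ do not depend on types. Each $(T_i,\lambda_i)$ is atomless and standard, so it is isomorphic, up to null sets, to the unit square. Let $\cF_i$ be generated by the first coordinate. Then DCPI holds.

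Uniform payoff security asks that, for each pure strategy $a_i(\cdot)$ and $\epsilon>0$, there be a pure strategy $a_i'(\cdot)$ with the following property. For every $(t,a_{-i})$, its payoff against all bids near $a_{-i}$ exceeds the payoff of $a_i(t_i)$ against $a_{-i}$ minus $\epsilon$. Take $a_i'=\min\{a_i+\epsilon/2,\bar a\}$. Against bids close enough to $a_{-i}$, the winning probability is no smaller than before, and the payment rises by at most $\epsilon/2$.

The aggregate payoff is $\bE[v\mid t]-\sum_ia_i$, which is continuous in $a$. We can now apply Theorem~1 of Carbonell-Nicolau and McLean (2018). It gives a behavioral-strategy equilibrium in any uniformly payoff secure Bayesian game with compact metric action spaces, bounded measurable payoffs, an aggregate payoff upper semicontinuous in actions, and a prior absolutely continuous with respect to the product of its marginals.
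\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:cont}]
Continuity is clear, and DCPI follows as above. Against a fair random sign, a player's optimal actions are exactly those with $y_i=p_i$. Truthful reports with fair signs thus form an equilibrium. Subtracting the opponent's scoring term from each payoff makes the game zero-sum, so equilibria are interchangeable.

Any equilibrium strategy of player~1 therefore has $y_1=p_1$, and leaves almost every type of player~2 indifferent between her signs at $y_2=p_2$. Let $\bar e(p_1)$ be player~1's expected sign. The prior has density $q(p_1,p_2)$ with respect to $\lambda_1\otimes\lambda_2$, so the indifference condition is
\[
\int\bar e(p)\exp(p\cdot p_2)\,\lambda_1(dp)=0\quad\text{for $\lambda_2$-almost every }p_2.
\]
The left side is analytic in $p_2$. By diffuseness it vanishes on the affine hull of $\Delta$. Since $\sum_jp^j=1$, it then vanishes on all of $\bR^J$. Uniqueness of the Laplace transform gives $\bar e=0$ almost everywhere, whereas a pure strategy has $|\bar e|=1$.
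\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Borell, C. (1974). Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik} 12, 239--252.
\item Caravenna, L. and S. Daneri (2010). The disintegration of the Lebesgue measure on the faces of a convex function. \emph{Journal of Functional Analysis} 258, 3604--3661.
\item Carbonell-Nicolau, O. and R. P. McLean (2018). On the existence of Nash equilibrium in Bayesian games. \emph{Mathematics of Operations Research} 43, 100--129.
\item Chi, C. K. (2018). An analysis of the two-bidder all-pay auction with common values. SSRN 3243328.
\item Chi, C. K., P. Murto and J. V\"alim\"aki (2019). All-pay auctions with affiliated binary signals. \emph{Journal of Economic Theory} 179, 99--130.
\item De March, H. and N. Touzi (2019). Irreducible convex paving for decomposition of multidimensional martingale transport plans. \emph{Annals of Probability} 47, 1726--1774.
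\item Dvoretzky, A., A. Wald and J. Wolfowitz (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Annals of Mathematical Statistics} 22, 1--21.
\item Dynkin, E. B. and I. V. Evstigneev (1976). Regular conditional expectations of correspondences. \emph{Theory of Probability and Its Applications} 21, 325--338.
\item Ercan, E. (2026). Vector balancing in convex order. arXiv:2609.38228.
\item Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39, 42--47.
\item Feinberg, E. A. and A. B. Piunovskiy (2006). On the Dvoretzky--Wald--Wolfowitz theorem on nonrandomized statistical decisions. \emph{Theory of Probability and Its Applications} 50, 463--466.
\item He, W., X. Sun, Y. Sun and Y. Zeng (2021). Characterization of equilibrium existence and purification in general Bayesian games. arXiv preprint, June 2021.
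\item He, W. and Y. Sun (2019). Pure-strategy equilibria in Bayesian games. \emph{Journal of Economic Theory} 180, 11--49.
\item Khan, M. A., K. P. Rath and Y. Sun (1999). On a private information game without pure strategy equilibria. \emph{Journal of Mathematical Economics} 31, 341--359.
\item Krishna, V. and J. Morgan (1997). An analysis of the war of attrition and the all-pay auction. \emph{Journal of Economic Theory} 72, 343--362.
\item Loeb, P. A. and Y. Sun (2006). Purification of measure-valued maps. \emph{Illinois Journal of Mathematics} 50, 747--762.
\item Lov\'asz, L. and M. Simonovits (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures and Algorithms} 4, 359--412.
\item Lu, J. and S. O. Parreiras (2017). Monotone equilibrium of two-bidder all-pay auctions Redux. \emph{Games and Economic Behavior} 104, 78--91.
\item Milgrom, P. R. and R. J. Weber (1985). Distributional strategies for games with incomplete information. \emph{Mathematics of Operations Research} 10, 619--632.
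\item Moulin, H. and J.-P. Vial (1978). Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon. \emph{International Journal of Game Theory} 7, 201--221.
\item Nutz, M., R. Wang and Z. Zhang (2022). Martingale transports and Monge maps. arXiv:2209.14432.
\item Ob\l\'oj, J. and P. Siorpaes (2017). Structure of martingale transports in finite dimensions. arXiv:1702.08433.
\item Radner, R. and R. W. Rosenthal (1982). Private information and pure-strategy equilibria. \emph{Mathematics of Operations Research} 7, 401--409.
\item Rentschler, L. and T. L. Turocy (2016). Two-bidder all-pay auctions with interdependent valuations, including the highly competitive case. \emph{Journal of Economic Theory} 163, 435--466.
\item Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item Siegel, R. (2014). Asymmetric all-pay auctions with interdependent valuations. \emph{Journal of Economic Theory} 153, 684--702.
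\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.
\end{list}}

\end{document}
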